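# The Price of Crossed Sparsity in the Pliable Lasso: A Size–Risk Law for All Semidefinite Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse-group pliable Lasso penalizes interactions both by predictor and by modifier. We determine how much a convex penalty can gain from this crossed structure. Suppose that $a$ of $p$ predictors interact with $b$ of $K$ modifiers, where $a$ and $b$ are polynomially smaller than $\sqrt p$ and $\sqrt K$, and let $d=\max(p,K)$. Among all penalties representable by a semidefinite program of size $r$, the best worst-case squared error is of order

$$
\frac{\sigma^2}{n}\Big\{ab+(a+b)\log d+\frac{ab\log^2 d}{\log r}\Big\}.
$$

Thus no penalty of polynomial size improves on the ordinary Lasso by more than a constant factor. When $a,b\ge\log d$, size $d^{\Theta(\log d)}$ is necessary and sufficient for the minimax rate. The upper bound uses an explicit tightening of the sparse-group pliable penalty. The lower bound uses no hardness conjecture, permits oracle tuning, and covers orthonormal designs and Gaussian designs with $p>n$. Its main tool is an exact low-order square root for matrix-valued functions of independent variables. The same bound gives a polynomial gap for sparse low-rank recovery by any small semidefinite regularizer.

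## 1 Introduction

In many studies the effect of a predictor changes with the characteristics of the subject. Varying-coefficient models describe such effect modification (Hastie and Tibshirani, 1993). With many predictors and modifiers, however, the possible interactions far outnumber the observations. The usual response is a convex penalty that encodes their expected pattern. Examples are hierNet (Bien et al., 2013), glinternet (Lim and Hastie, 2015), the pliable Lasso (PL) of Tibshirani and Friedman (2020), and its group version (GPL) by Kim et al. (2021).

Davoudabadi et al. (2026) introduce the sparse-group pliable Lasso (SGPL). Inside a predictor group, it has one norm for each predictor and another for each modifier group. These groups cross like the rows and columns of a matrix, so the penalty favors interactions confined to a small rectangle. Their oracle bound does not use sparsity among the modifiers, and their experiments show no consistent predictive advantage over PL. This leaves open whether some better convex penalty would make full use of the rectangle.

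An unrestricted estimator can do so. The minimax risk for an $a\times b$ submatrix involves a logarithm for each row and column, whereas the Lasso pays one for each of the $ab$ entries (Ma and Wu, 2015a). Known lower bounds do not decide whether a tractable penalty can close this gap. The reductions of Ma and Wu (2015b) assume the planted clique conjecture and do not resolve the logarithmic factor under squared error. Oymak et al. (2015) treat combinations of given norms, and Zhang et al. (2017) treat separable penalties on unfavorable designs. Chandrasekaran and Jordan (2013) trade the size of a convex relaxation against its risk, but do so for particular relaxations.

In this article we determine that trade-off for crossed sparsity, up to constants, over all semidefinite-representable penalties. This class contains every penalty named above. For each integer $D\le\min(a,b)$ we construct a penalty of size $d^{O(D)}$ that divides the logarithm in the Lasso's risk by $D$. We then prove that no penalty of that size does better by more than a constant factor.

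The lower bound is an average-case statement about semidefinite extension complexity. Lee et al. (2015) obtain worst-case bounds by using quantum entropy to approximate a matrix-valued function by a low-degree square. Their degree grows polynomially with the inverse accuracy. For linear programs, Kothari et al. (2017) reach high accuracy, and Brown-Cohen and Raghavendra (2020) treat random instances. Barak et al. (2019) prove a planted clique bound for the sum-of-squares hierarchy. We borrow the entropy idea from Lee et al. and the truncated likelihood ratio from Barak et al. The new ingredient is a square root that matches all low-order conditional means exactly and has geometrically controlled coefficients.

Section 2 sets out the model and the size of a penalty. Section 3 states the matching bounds, and Section 4 the two results behind the lower bound. Section 5 treats low-rank models, and Section 6 discusses scope. Proofs are in the Supplementary material.

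## 2 Pliable Lasso with crossed sparsity

**Notation.** Let $\beta\in\mathbb R^p$ contain the main effects and $\Theta\in\mathbb R^{p\times K}$ the interactions, with rows $\theta_j$ and columns $\theta_{\cdot k}$. We regard $\gamma=(\beta,\Theta)$ as an array whose column $0$ is $\beta$. The augmented design $\widetilde X$ has columns $x_j$ and $x_j\odot z_k$, and $\Sigma=\widetilde X^\top\widetilde X/n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $[p]=\{1,\dots,p\}$, and $d=\max(p,K)\ge2$.

Omitting the unpenalized intercept terms, the model and estimator are

$$
y=\widetilde X\gamma^*+\varepsilon,\quad \varepsilon\sim N(0,\sigma^2I_n),\qquad
\widehat\gamma\in\arg\min_\gamma\ \frac1{2n}\|y-\widetilde X\gamma\|^2+\lambda\Omega(\gamma).\tag{1}
$$

A *penalty* $\Omega$ is any proper, lower semicontinuous convex function. With $h=\widehat\gamma-\gamma^*$, we measure estimation and prediction error together by

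$$\mathcal L(\widehat\gamma)=\|h\|^2+h^\top\Sigma h .$$

A *rectangle* is a set $S=A\times B\subset[p]\times[K]$ with $|A|=a$ and $|B|=b$. Its indicator matrix is $\mathbf 1_S$, and $T(S)=A\times(\{0\}\cup B)$ adds the main effects. The class $\mathcal P(a,b)$ consists of the $\gamma$ that are supported in some $T(S)$ and satisfy the hierarchy $\theta_j\ne0\Rightarrow\beta_j\ne0$. This is the pattern favored by SGPL with one predictor group and singleton modifier groups. Its two crossing terms, with weights suited to the class, are

$$
\Omega_0(\gamma)=\sqrt b\sum_j\|(\beta_j,\theta_j)\|+\sqrt a\sum_k\|\theta_{\cdot k}\|.
$$

A convex set has *size at most $r$* if it is a linear image of a set defined by linear equations and one $r\times r$ linear matrix inequality. The coefficients may be arbitrary real numbers. The size of a penalty is that of its epigraph. A linear inequality costs $1$, a Euclidean norm constraint on $m$ coordinates costs $m+1$, and costs add. Hence PL, GPL and SGPL have size $O(pK)$ for every grouping and choice of weights. The nuclear norm, the elastic net, and overlapping or latent group norms with polynomially many groups also have polynomial size.

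## 3 Size and risk of a pliable penalty

Fix an integer $1\le D\le\min(a,b)$. Let $I\subset[p]$ and $J\subset[K]$ range over nonempty sets with at most $D$ elements. Define

$$
\Omega_D(\gamma)=\frac12\min\Big\{\sum_j\frac{\beta_j^2}{s_j}+\sum_{j,k}\frac{\theta_{jk}^2}{\eta_{jk}}+b\sum_js_j+a\sum_kt_k\Big\},\tag{2}
$$

with the convention $0/0=0$. The minimum is over nonnegative $s_j,t_k,\eta_{jk},\pi_{IJ}$ satisfying

$$
\eta_{jk}\le\frac{s_jt_k}{s_j+t_k},\tag{3}
$$

$$
\eta_{jk}\le\frac{ab}{D^2}\sum_{I\ni j,\,J\ni k}\pi_{IJ},\qquad
\frac aD\sum_{I\ni j,\,J}\pi_{IJ}\le s_j,\qquad
\frac bD\sum_{I,\,J\ni k}\pi_{IJ}\le t_k.\tag{4}
$$

Without (4), this is a variational formula for $\Omega_0$, of the type studied by Micchelli et al. (2013). The extra constraints express that a rectangle is an average of its small subrectangles. The idea of sampling small subsets is familiar from quasi-polynomial algorithms for dense subgraphs (Feige and Seltser, 1997).

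**Proposition 1 (A tightening of the crossed penalty).** *The function $\Omega_D$ is a norm of size at most $12d^{2D}$. It satisfies $\Omega_D\ge\Omega_0$, with equality on $\mathcal P(a,b)$.*

*Proof.* See Section A.1.

To bound its error we use an ordinary Lasso condition on the augmented design.

**Assumption 1 (Restricted eigenvalues).** There are $\phi,\kappa>0$ such that $\phi^2\|h\|^2\le h^\top\Sigma h\le\kappa^2\|h\|^2$ whenever $\|h\|_1\le16\sqrt{ab}\,\|h\|$.

**Theorem 1 (Prediction and estimation bound).** *Suppose Assumption 1 holds and $\gamma^*\in\mathcal P(a,b)$. Put $\nu^2=\kappa^2(4+12D^{-1}\log d)$, and use $\Omega_D$ in (1) with $\lambda=3\nu\sigma/\sqrt n$. With probability at least $1-3d^{-2}$, every minimizer satisfies*

$$
\mathcal L(\widehat\gamma)\le49(\phi^{-2}+\phi^{-4})\,\frac{\nu^2\sigma^2ab}{n}.
$$

*Proof.* See Section A.2.

We next show that this dependence on $D$ cannot be improved, even for two favorable designs.

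- **(O)** The design is fixed and $\Sigma=I$, as in a factorial experiment.
- **(G)** All entries of $X$ and $Z$ are independent standard normal variables, independent of $\varepsilon$, and $n\ge C_0(K+ab)^2\log^4d$ for a large absolute constant $C_0$.

Design (G) allows $p\gg n$. It satisfies Assumption 1 with $\phi^2=1/2$ and $\kappa^2=2$ with high probability, as shown in Section A.3.

**Assumption 2 (Sparse regime).** For a fixed $\xi\in(0,1)$, we have $a^2\le p\,d^{-\xi}$ and $b^2\le K\,d^{-\xi}$.

**Theorem 2 (Lower bound for all penalties of a given size).** *Suppose Assumption 2 holds and the design is (O) or (G). There are $c,d_0>0$, depending only on $\xi$, for which the following holds. Let $d\ge d_0$ and*

$$2\log d\le\log r\le c\min(a,b,\log d)\log d.\tag{5}$$

*Fix any list of at most $r$ penalties, each of size at most $r$, and any $\mu\ge6d^2$. Draw a rectangle $S$ uniformly and set $\gamma^*=\mu\sigma\mathbf 1_{T(S)}/\sqrt n$. With probability at least $1-1/d$,*

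$$
\mathcal L(\widehat\gamma)\ge c\,\frac{\sigma^2}{n}\,\frac{ab\log^2d}{\log r}
$$

*simultaneously for every penalty in the list, every $\lambda>0$, and every minimizer of (1).*

*Proof.* See Section A.3.

Because the bound is simultaneous, it applies to any rule for choosing $\lambda$ and a member of the list. This includes cross-validation over a grid of mixing parameters and candidate groupings, and an oracle that knows $\gamma^*$.

**Corollary 1 (Size–risk law).** *Under design (O) and Assumption 2, for $d\ge d_0$ and every $r\ge12d^2$,*

$$
\inf_{\operatorname{size}(\Omega)\le r,\ \lambda>0}\ \sup_{\gamma^*\in\mathcal P(a,b)}E\,\mathcal L(\widehat\gamma)\ \asymp\
\frac{\sigma^2}{n}\Big\{ab+(a+b)\log d+\frac{ab\log^2d}{\log r}\Big\}.
$$

*The first two terms give the minimax rate over all estimators. The implied constants depend only on $\xi$.*

*Proof.* See Section A.4.

**Remark 1.** For $r=d^{O(1)}$ the rate is $\sigma^2ab\log d/n$, which the Lasso on $\widetilde X$ already attains. The suboptimality of SGPL on this class therefore cannot be repaired by changing its weights or adding polynomially many groups.

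**Remark 2.** Under (O), the estimator of Theorem 1 obeys the hierarchy almost surely. Indeed, minimizing over $\beta_j$ for fixed $s_j$ gives $\widehat\beta_j=(x_j^\top y/n)\,s_j/(s_j+\lambda)$, and $\widehat\theta_j\ne0$ forces $s_j>0$ by (3).

The square roots in Assumption 2 mark a real change in behavior.

**Proposition 2 (Beyond the square-root threshold).** *Under (O), for all $a$ and $b$, some penalty of size $O(d^2)$ has risk at most $C\sigma^2\{ab+(a+b)\log d+\sqrt{abd}\}/n$ on $\mathcal P(a,b)$, where $C$ is absolute.*

*Proof.* See Section A.5.

For example, let $p=K$ and $a=b=p^{\alpha}$. The best rate at polynomial size is $\sigma^2a^2\log p/n$ when $0<\alpha<1/2$, and it is the minimax rate $\sigma^2a^2/n$ when $\alpha\ge1/2$.

## 4 Gaussian width and low-order square roots

The Gaussian width of a set $C$ is $w(C)=E\sup_{z\in C}\langle g,z\rangle$, where $g$ is standard normal. A penalty with small error yields a convex set of small width that contains many rectangles. The next result says that such a set must have large size.

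**Proposition 3 (Width of semidefinite relaxations).** *Suppose Assumption 2 holds and $d\ge d_0(\xi)$. Let $D$ be an integer with*

$$
1\le D\le\min\Big(\frac a{1000},\frac b{1000},\frac{\xi\log d}{68}\Big),\qquad\text{and put}\quad \tau^2=\frac{\xi\log d}{68D}.
$$

*Let $C\subset\{\Theta:\|\Theta\|\le\sqrt{ab}\}$ have size at most $r$ and width at most $\tau ab/4$. Then a uniform rectangle satisfies*

$$P(\mathbf 1_S\in C)\le131(r+1)\,d^{-\xi D/4}.$$

*Proof.* See Section A.6.

Semidefinite duality turns a width bound into a positive semidefinite matrix that depends on the noise. We represent its conditional means as squares. For a set of cells $H\subset[p]\times[K]$, let $v(H)$ be the number of rows it meets plus the number of columns it meets. Put $\mathcal H=\{H:v(H)\le2D\}$. This family is closed under taking subsets, and each member has at most $D^2$ cells.

**Proposition 4 (Exact low-order square roots).** *Let $x=(x_e)$ consist of independent Bernoulli$(q)$ variables indexed by cells, with $0<q\le1/2$. Let $M(x)$ be any $r\times r$ positive semidefinite matrix function with $\operatorname{tr}M(x)\le1$. Put*

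$$\ell=1+\log\big(r\,4^{D^2}|\mathcal H|^2\big),\qquad \omega=(q/5)^{2D+1}/\ell.$$

*There are matrices $\Delta_H$, $H\in\mathcal H$, with $r$ columns and a common number of rows, such that*

$$
E[M(x)\mid x_J=1]=\Big(\sum_{H\subset J}\Delta_H\Big)^{\!\top}\Big(\sum_{H\subset J}\Delta_H\Big)\quad\text{for every }J\in\mathcal H,\tag{6}
$$

$$
\sum_{H\in\mathcal H}\omega^{v(H)}\|\Delta_H\|^2\le2.\tag{7}
$$

*Proof.* See Section A.7.

The identity (6) has no error term, and $r$ enters (7) only through its logarithm. These two features allow the lower bound to match Theorem 1.

## 5 Extensions to other models

The matrices $\mathbf 1_S$ have rank one, so the argument also applies to sparse low-rank models. Oymak et al. (2015) show that $O((a+b)\log d)$ Gaussian measurements suffice to recover such matrices by a nonconvex method, while combinations of the usual norms need many more. They conclude that an entirely new convex relaxation would be needed.

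For minimization of a convex $\Omega$, the required number of Gaussian measurements is located at the statistical dimension of its descent cone (Amelunxen et al., 2014). At a point $\Theta$, this is $E\sup_h\langle g,h\rangle^2_+$, where $h$ ranges over vectors of norm at most one in the cone generated by $\{h:\Omega(\Theta+h)\le\Omega(\Theta)\}$.

**Corollary 2 (Sparse rank-one recovery).** *Suppose Assumption 2 and (5) hold, with $d\ge d_0$. For every finite penalty on $\mathbb R^{p\times K}$ of size at most $r$, the statistical dimension of the descent cone at some $\mathbf 1_S$ is at least $c\,ab\log^2d/\log r$.*

*Proof.* See Section A.8.

In this regime, no semidefinite regularizer of polynomial size improves on the $ab\log d$ measurements of the $\ell_1$ norm by more than a constant factor. The gap to nonconvex recovery is at least of order $\min(a,b)$.

## 6 Discussion

We determined what crossed sparsity is worth to a semidefinite-representable penalty. Below the square-root threshold, dividing the Lasso's logarithm by $D$ costs size $d^{\Theta(D)}$. This cost is attained by a norm that agrees with the crossed SGPL penalty on the model and is at least as large elsewhere.

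Theorem 2 concerns the output of one convex program from a list fixed in advance. It uses large signals, in the spirit of the large-signal bias of Bellec (2018). It does not cover refitting, penalties constructed from the response, or arbitrary polynomial-time algorithms. The penalty $\Omega_D$ requires upper bounds $a$ and $b$, and we have not studied it numerically. Natural next questions are the corresponding law when the rectangle is itself sparsely filled, and the smallest sample size for which Theorem 2 holds under a Gaussian design.

# Supplementary material

## A Theoretical proofs

Theorem 2 uses Proposition 3, which uses Proposition 4. The proof of Proposition 4 is independent of the rest.

### A.1 Proposition 1

Constraint (3) is equivalent to

$$\begin{pmatrix}s_j-\eta_{jk}&\eta_{jk}\\ \eta_{jk}&t_k-\eta_{jk}\end{pmatrix}\succeq0 .$$

Each quotient in (2) has a $2\times2$ representation, and there are at most $d^{2D}$ variables $\pi_{IJ}$. Counting all constraints gives size at most $6d^2+4d+1+d^{2D}\le12d^{2D}$.

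The feasible set is a closed convex cone containing a point with $s,t,\eta>0$. The objective is jointly convex, homogeneous, lower semicontinuous and even in $\gamma$. Bounds on $s$ and $t$ also bound $\eta$ and $\pi$. Hence the minimum is attained and defines a finite seminorm.

By (3), $1/\eta_{jk}\ge1/s_j+1/t_k$. The arithmetic–geometric mean inequality, applied to each row and column, then gives $\Omega_D\ge\Omega_0$. In particular $\Omega_D$ is a norm.

Now let $\gamma$ be supported in $T(A\times B)$. Take $s_j=\|(\beta_j,\theta_j)\|/\sqrt b$ and $t_k=\|\theta_{\cdot k}\|/\sqrt a$, with equality in (3). The value in (2) is then $\Omega_0(\gamma)$. Draw independent uniform $D$-subsets $I_0\subset A$ and $J_0\subset B$, and set

$$
\pi_{IJ}=\int_0^\infty P\big(\{j\in I_0:s_j>u\}=I,\ \{k\in J_0:t_k>u\}=J\big)\,du.
$$

The first sum in (4) equals $D^2\min(s_j,t_k)/(ab)$. The other two are at most $Ds_j/a$ and $Dt_k/b$. Thus (4) holds. ∎

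### A.2 Theorem 1

Let $\gamma^*$ be supported in $T=T(A\times B)$.

**(i) A deterministic inequality.** Suppose that an array $g$ satisfies, for all $j\in[p]$, $k\in[K]$, $I$ and $J$,

$$
\sum_{k'\in\{0\}\cup B}g_{jk'}^2\le\nu^2b,\qquad
\sum_{j'\in A}g_{j'k}^2\le\nu^2a,\qquad
\|g_{I\times J}\|^2\le\nu^2D(|I|+|J|).\tag{8}
$$

We claim that, for every $\gamma$,

$$
\langle g,\gamma_{T^c}\rangle\le\sqrt2\,\nu\,\{\Omega_D(\gamma)-\Omega_0(\gamma_T)\}.\tag{9}
$$

Take an optimal point in (2). Let $V$ be the sum of the quotients indexed by $T^c$, and let $W=b\sum_{j\notin A}s_j+a\sum_{k\notin B}t_k$. The remaining terms sum to at least $2\Omega_0(\gamma_T)$, as in Section A.1. Therefore $(V+W)/2\le\Omega_D(\gamma)-\Omega_0(\gamma_T)$.

Since $\eta_{jk}\le\min(s_j,t_k)$, the first two bounds in (8) give

$$
\sum_{j\notin A}g_{j0}^2s_j+\sum_{j\notin A,\,k\in B}g_{jk}^2\eta_{jk}+\sum_{j\in A,\,k\notin B}g_{jk}^2\eta_{jk}\le\nu^2W.
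$$

The third bound and (4) give

$$
\sum_{j\notin A,\,k\notin B}g_{jk}^2\eta_{jk}\le\frac{ab}{D}\nu^2\sum_{I,J}\pi_{IJ}\big(|I\setminus A|+|J\setminus B|\big)\le\nu^2W.\tag{10}
$$

By Cauchy–Schwarz, $\langle g,\gamma_{T^c}\rangle\le(2\nu^2WV)^{1/2}$, which proves (9).

Every array of signs satisfies (8) with $\nu^2=2$. Hence also

$$\|\gamma_{T^c}\|_1\le2\{\Omega_D(\gamma)-\Omega_0(\gamma_T)\}.\tag{11}$$

**(ii) The noise.** Put $g=\widetilde X^\top\varepsilon/(\sigma\sqrt n)$. On a set $Q$ of at most $2ab$ coordinates, its covariance is at most $\kappa^2I$. Gaussian concentration gives

$$P\{\|g_Q\|^2>\kappa^2(2|Q|+4u)\}\le e^{-u}.$$

Take $u=3\log d$ for the first two bounds in (8), and $u=3(|I|+|J|)\log d$ for the third. Then (8) fails with probability at most $2d^{-2}+(\sum_{i\ge1}d^{-2i})^2\le3d^{-2}$.

**(iii) The error.** Let $N=\Omega_D(\widehat\gamma)-\Omega_0(\widehat\gamma_T)\ge0$. Optimality in (1) gives

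$$
h^\top\Sigma h\le\frac\sigma{\sqrt n}\langle g,h\rangle+\lambda\{\Omega_D(\gamma^*)-\Omega_D(\widehat\gamma)\}.
$$

By Proposition 1, the expression in braces is at most $\Omega_0(h_T)-N\le2\sqrt{ab}\|h\|-N$. By (8) and (9), $\langle g,h\rangle\le\nu\sqrt{ab}\|h\|+\sqrt2\nu N$. Therefore

$$
h^\top\Sigma h\le\frac{\nu\sigma}{\sqrt n}\big(7\sqrt{ab}\,\|h\|-N\big).
$$

This implies $N\le7\sqrt{ab}\|h\|$, so (11) gives $\|h\|_1\le16\sqrt{ab}\|h\|$. Assumption 1 now yields $\|h\|\le7\nu\sigma\sqrt{ab/n}/\phi^2$ and $h^\top\Sigma h\le49\nu^2\sigma^2ab/(n\phi^2)$. ∎

### A.3 Theorem 2

Rescaling $\gamma$ does not change the size of a penalty, so assume $\sigma^2=n$. Set

$$
D=\Big\lceil\frac{20\log r}{\xi\log d}\Big\rceil,\qquad \tau^2=\frac{\xi\log d}{68D},\qquad \rho=\frac{\tau\sqrt{ab}}{64}.
$$

For small enough $c$, (5) makes $D$ admissible in Proposition 3. We have

$$
d^{-\xi D/4}\le r^{-5},\qquad \log r\le3.4D^2\tau^2\le\rho^2\le d^2,\qquad \rho^2\ge c\,\frac{ab\log^2d}{\log r}.
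$$

It suffices to show that all the losses exceed $\rho^2$ with probability at least $1-1/d$.

**(i) The design.** Let $g=\widetilde X^\top\varepsilon/n$. Under (O), $g$ is normal with covariance $\Gamma=I$. Under (G), conditionally on $(Z,\varepsilon)$, it is normal with covariance $\Gamma=I_p\otimes\Gamma_0$, where

$$\Gamma_0=\frac1n\sum_i(\varepsilon_i/\sigma)^2\,(1,Z_{i\cdot})^\top(1,Z_{i\cdot}).$$

Let $\mathcal A$ be the event

$$
\max_{u,v}|(\Sigma-I)_{uv}|\le\frac1{512ab},\qquad \tfrac12I\preceq\Gamma\preceq2I,\qquad\|g\|\le d^2.
$$

Its first condition implies Assumption 1 with $\phi^2=1/2$ and $\kappa^2=2$.

Under (G), each entry $f$ of $\Sigma-I$ or $\Gamma_0-I$ is a centered Gaussian polynomial of degree at most four, with variance at most $9/n$. Hypercontractivity gives $\|f\|_{L^m}\le3m^2/\sqrt n$. With $m=\lceil8\log d\rceil$, Markov's inequality gives $|f|\le3em^2/\sqrt n$ except with probability $d^{-8}$. A union bound over the $O(d^4)$ entries proves the first two conditions when $C_0$ is large. The third follows from $E\|g\|^2\le2d^2$. Thus $P(\mathcal A^c)=O(d^{-2})$ for both designs.

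**(ii) A convex set built from the penalty.** Fix $\Omega$ in the list. Say that it *succeeds at $S$* if $\mathcal A$ occurs and, for the signal $\mu\mathbf 1_{T(S)}$, some minimizer for some $\lambda>0$ has $\mathcal L\le\rho^2$. Let $\mathcal S$ be the set of rectangles at which success has probability at least $r^{-2}$, and suppose it is nonempty. For $S\in\mathcal S$, the number

$$m(S)=\min\{\Omega(\gamma):\|\gamma-\mu\mathbf 1_{T(S)}\|\le\rho\}$$

is finite and attained. Choose $S_0\in\mathcal S$ maximizing it, and write $z_0=\mathbf 1_{T(S_0)}$.

Let $\mathcal Q$ be the set of arrays with entries in $[0,1]$ whose column $0$ sums to at most $a$ and whose other entries sum to at most $ab$. Define

$$
C^+=\{z\in\mathcal Q:\ \|\gamma-\mu z\|\le\rho\text{ for some }\gamma\text{ with }\Omega(\gamma)\le m(S_0)\}.
$$

This set is deterministic and contains $\mathbf 1_{T(S)}$ for all $S\in\mathcal S$. Its size is at most $r+3p(1+K)+3\le5r-1$.

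**(iii) Its width.** Suppose that $\Omega$ succeeds at $S_0$. The optimality condition is $u:=g-\Sigma h\in\lambda\,\partial\Omega(\widehat\gamma)$, and $\|u\|\le d^2+\rho(\operatorname{tr}\Sigma)^{1/2}\le3d^2$.

Take $z\in C^+$ and a corresponding $\gamma$. Since $\Omega(\gamma)\le m(S_0)\le\Omega(\widehat\gamma)$, we have $\langle u,\gamma-\widehat\gamma\rangle\le0$. It follows that

$$\langle u,z-z_0\rangle\le2\rho\|u\|/\mu\le\rho.$$

On $\mathcal A$, every $z\in\mathcal Q$ has $z^\top\Sigma z\le4ab$. Hence $\langle\Sigma h,z-z_0\rangle\le4\rho\sqrt{ab}$. Success at $S_0$ therefore implies

$$\psi(g):=\sup_{z\in C^+}\langle g,z-z_0\rangle\le5\rho\sqrt{ab}.$$

Consequently, for some covariance $\Gamma$ with $\frac12I\preceq\Gamma\preceq2I$, this inequality has probability at least $r^{-2}$ under $N(0,\Gamma)$. Under that law, Jensen's inequality gives $E\psi\ge w(C^+)/\sqrt2$. Since $\|z-z_0\|^2\le4ab$, Gaussian concentration gives $P(\psi\le E\psi-s)\le e^{-s^2/(16ab)}$. Thus

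$$
w(C^+)\le\sqrt{2ab}\,\big(5\rho+\sqrt{32\log r}\big)\le16\rho\sqrt{ab}=\tau ab/4.
$$

**(iv) Conclusion.** Project $C^+$ onto the interaction coordinates. This increases neither width nor size, and the image lies in the ball of radius $\sqrt{ab}$. Proposition 3 gives $P(S\in\mathcal S)\le655r^{-4}$, which also holds if $\mathcal S$ is empty.

For uniform $S$, the penalty therefore succeeds with probability at most $655r^{-4}+r^{-2}$. Summing over the list and adding $P(\mathcal A^c)$ gives at most $1/d$ for large $d$. ∎

### A.4 Corollary 1

For the upper bound, choose the largest $D\le\min(a,b)$ with $12d^{2D}\le r$. Either $D=\min(a,b)$ or $1/D\le8\log d/\log r$. In both cases Theorem 1 gives the stated order with probability at least $1/2$. Under (O) the estimator is a proximal map, so $\sqrt n\|h\|/\sigma$ is a $1$-Lipschitz function of a standard normal vector. Concentration about the median converts the bound into one in expectation.

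The class $\mathcal P(a,b)$ contains three normal means problems: $ab$ free interactions, an $a$-sparse vector of main effects, and a $b$-sparse row of interactions. The minimax risk for an $s$-sparse mean in $\mathbb R^m$ with unit noise is of order $s\log(em/s)$ (see, for example, Raskutti et al., 2011). Since $p/a$ and $K/b$ are at least $d^\xi$, every estimator has worst-case risk at least a constant times $\sigma^2\{ab+(a+b)\log d\}/n$. The choice $D=\min(a,b)$ attains this rate.

In the range (5), Theorem 2 supplies the third term. For larger $r$, that term is bounded by a constant multiple of the first two. ∎

### A.5 Proposition 2

Keep (2) and (3), and replace (4) by the existence of matrices $U,U',Y$ with

$$
\eta_{jk}\le Y_{jk},\quad \sum_kY_{jk}\le bs_j,\quad
\begin{pmatrix}U&Y\\Y^\top&U'\end{pmatrix}\succeq0,\quad \operatorname{diag}U=s,\quad\operatorname{diag}U'=t.
$$

The resulting norm has size $O(d^2)$. It equals $\Omega_0$ on the model: use the Gram matrix of the indicator functions of $[0,s_j]$ and $[0,t_k]$, for which $Y_{jk}=\min(s_j,t_k)$.

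Let $\Xi=(g_{jk}^2-1)$. The nuclear norm of $Y_{A^c\times B^c}$ is at most $(\sum_{j\notin A}s_j\sum_{k\notin B}t_k)^{1/2}$. In place of (10) we therefore have

$$
\sum_{j\notin A,\,k\notin B}g_{jk}^2\eta_{jk}\le\Big(1+\frac{\|\Xi\|_{\rm op}}{2\sqrt{ab}}\Big)W.
$$

A matrix of dimensions at most $d$, with independent centered entries and bounded fourth moments, has expected operator norm $O(\sqrt d)$ (Latała, 2005). Hence (9) and the first two bounds of (8) hold with probability at least $1/2$ for

$$\nu^2=C\{1+\log d/\min(a,b)+\sqrt{d/(ab)}\}.$$

Step (iii) of Section A.2, which needs no cone condition when $\Sigma=I$, gives $\|h\|^2\le49\nu^2\sigma^2ab/n$. Pass to the expectation as in Section A.4. ∎

### A.6 Proposition 3

We may assume that $r\le d^D$ and that $\mathcal S=\{S:\mathbf 1_S\in C\}$ is nonempty, since otherwise the claim is trivial.

Let $g$ be a standard normal $p\times K$ matrix. Put $x_e=\mathbf 1\{g_e>\tau\}$ and $q=P(g_e>\tau)$. Since $\tau\ge1$, the usual normal tail bounds give

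$$e^{-3\tau^2}\le q\le\tfrac12,\qquad E(|g_e|\mid x_e)\le2\tau.$$

Let $\mathcal G$ be the event $\sup_{z\in C}\langle g,z\rangle\le\tau ab/2$. Gaussian concentration gives $P(\mathcal G^c)\le e^{-\tau^2ab/32}$. For each of the finitely many values of $x$, define

$$f_x(z)=E\big[\mathbf 1_{\mathcal G}\,(\tau ab/2-\langle g,z\rangle)\mid x\big].$$

This function is affine in $z$ and nonnegative on $C$, and $f_x(\mathbf 1_S)\le3\tau ab$.

**(i) Factorization.** There are positive semidefinite matrices $N_S$ and $M(x)$, of order at most $r+1$, such that for $S\in\mathcal S$,

$$
f_x(\mathbf 1_S)=3(r+1)\tau ab\,\operatorname{tr}\{N_SM(x)\},\qquad N_S\preceq I,\qquad\operatorname{tr}M(x)\le1.\tag{12}
$$

This is the factorization theorem of Gouveia et al. (2013) and Fiorini et al. (2015), with a rescaling as in Briët et al. (2015). We include the argument.

Restrict the representation of $C$ to the affine hull of its feasible set, and restrict its matrix $F$ to the range of $F$ at a relative interior point. The matrix inequality is then strictly feasible. Semidefinite duality writes $f_x$ as $\operatorname{tr}(FY_x)+c_x$ with $Y_x\succeq0$ and $c_x\ge0$. Evaluating $F$ at a preimage of each $\mathbf 1_S$ and appending a scalar block gives $f_x(\mathbf 1_S)=\operatorname{tr}(N'_SM'_x)$.

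Compress both factors to the span of the ranges of the $N'_S$, of dimension $r'\le r+1$. Let $\bar N$ maximize the determinant over the convex hull of the $N'_S$. First-order optimality gives $\operatorname{tr}(\bar N^{-1}N'_S)\le r'$, so $N'_S\preceq r'\bar N$. Change basis so that $r'\bar N=I$. Then $N'_S\preceq I$ and $\operatorname{tr}M'_x=r'\operatorname{tr}(\bar NM'_x)\le3r'\tau ab$. This proves (12).

**(ii) A functional that is negative on $f$.** Define

$$
\chi_J(x)=\prod_{e\in J}(x_e/q-1),\qquad \Lambda_S=\sum_{J\subset S,\ J\in\mathcal H}\chi_J.
$$

This is the likelihood ratio for planting $S$, truncated as in Barak et al. (2019). We have $E\Lambda_S=1$, and $E[\Lambda_Sg_e]=E(g_e\mid g_e>\tau)\ge\tau$ for $e\in S$. Thus

$$E\big[\Lambda_S(\tau ab/2-\langle g,\mathbf 1_S\rangle)\big]\le-\tau ab/2.$$

Each $J$ in the sum lies in one of at most $(a+b+1)^{2D}$ subrectangles with at most $D^2$ cells. Since $D\le\min(a,b)/1000$,

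$$\|\Lambda_S\|_\infty\le(a+b+1)^{2D}q^{-D^2}\le e^{\tau^2ab/200}.$$

The $L^2$ norm of $\tau ab/2-\langle g,\mathbf 1_S\rangle$ is at most $\tau ab$. By Cauchy–Schwarz, the contribution of $\mathcal G^c$ has absolute value at most $\tau ab\,e^{-\tau^2ab/100}\le\tau ab/4$. Consequently,

$$E[\Lambda_Sf_x(\mathbf 1_S)]\le-\tau ab/4.\tag{13}$$

**(iii) The functional is almost nonnegative on factorizations.** Apply Proposition 4 to $M$. Möbius inversion of (6) gives

$$E[\chi_JM]=\sum_{H\cup H'=J}\Delta_H^\top\Delta_{H'}\qquad(J\in\mathcal H).$$

Hence

$$
E[\Lambda_S\operatorname{tr}(N_SM)]=\sum_{H,H'\subset S:\ H\cup H'\in\mathcal H}\operatorname{tr}(N_S\Delta_H^\top\Delta_{H'}).
$$

Every pair with $v(H),v(H')\le D$ occurs in this sum, and these pairs together contribute a squared norm. Let $U_S$ be the sum of $\|\Delta_H\|$ over $H\in\mathcal H$ with $H\subset S$, and let $V_S$ be its part with $v(H)>D$. Since $N_S\preceq I$,

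$$E[\Lambda_S\operatorname{tr}(N_SM)]\ge-2U_SV_S.\tag{14}$$

If $H$ meets $i$ rows and $j$ columns, put $p_H=(a/p)^i(b/K)^j$. For a uniform rectangle, $P(H\subset S)\le p_H$. By (7), the variable

$$Z_S=\sum_{H\subset S,\ H\in\mathcal H}\omega^{v(H)}\|\Delta_H\|^2/p_H$$

has mean at most $2$. For each $v\le2D$, Assumption 2 gives

$$
\sum_{H\subset S:\ v(H)=v}p_H\,\omega^{-v}\le\sum_{i+j=v}\frac{(a^2/p)^i(b^2/K)^j}{i!\,j!}\,2^{Dv}\omega^{-v}\le\frac{\zeta^v}{v!},\qquad \zeta=\frac{2^{D+1}}{\omega\,d^{\xi}}.
$$

Now $2^{D+1}(5/q)^{2D+1}\le e^{17D\tau^2}=d^{\xi/4}$. Also $|\mathcal H|\le(2d+1)^{2D}2^{D^2}$, so $\ell=O(\log^2d)$, which is at most $d^{\xi/4}$ for large $d$. Therefore $\zeta\le d^{-\xi/2}$. Cauchy–Schwarz gives

$$U_S^2\le eZ_S,\qquad V_S^2\le e\,\zeta^DZ_S.$$

Combining these with (12), (13) and (14), every $S\in\mathcal S$ satisfies

$$Z_S\ge\frac{d^{\xi D/4}}{24e(r+1)}.$$

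Markov's inequality and $48e<131$ complete the proof. ∎

### A.7 Proposition 4

Number the cells $1,\dots,pK$ row by row. Put $\mathcal H_i=\{H\in\mathcal H:H\subset[i]\}$ and $w_H=\omega^{v(H)}\le1$.

**(i) Construction.** We remove one variable at a time. At stage $i$ we have matrices $\Delta^i_H$, $H\in\mathcal H_i$, which are functions of $x_{>i}$ and satisfy

$$
E[M\mid x_J=1,\ x_{>i}]=\Big(\sum_{H\subset J}\Delta^i_H\Big)^{\!\top}\Big(\sum_{H\subset J}\Delta^i_H\Big)\qquad(J\in\mathcal H_i).\tag{15}
$$

Start with $\Delta^0_\emptyset=M^{1/2}$. Let $G_i$ be the weighted Gram matrix with blocks $\sqrt{w_Hw_{H'}}\,(\Delta^i_H)^\top\Delta^i_{H'}$. The right side of (15) is a linear function of $G_i$.

To pass from stage $i-1$ to stage $i$, fix $x_{>i}$. Let $\bar G$ be the mean of $G_{i-1}$ over $x_i$, and let $G^+$ be its value at $x_i=1$. Write $\bar R_H$ and $R^+_H$ for the block columns of $\bar G^{1/2}$ and $(G^+)^{1/2}$. For $H\in\mathcal H_{i-1}$, define

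$$
\Delta^i_H=w_H^{-1/2}\bar R_H,\qquad \Delta^i_{H\cup\{i\}}=w_H^{-1/2}(R^+_H-\bar R_H),
$$

keeping the second matrix only if $H\cup\{i\}\in\mathcal H$.

If $i\notin J$, then (15) at stage $i$ is the average over $x_i$ of the previous identity. If $i\in J$, the terms $\bar R_H$ cancel, and (15) is the previous identity for $J\setminus\{i\}$ at $x_i=1$. The final stage gives (6).

Note that $\bar G$ is a principal submatrix of $G_i$. Hence $m_H=E\|\Delta^i_H\|^2$ does not depend on $i$ once $H\subset[i]$, and it equals the final $\|\Delta_H\|^2$. Since $G^+\preceq\bar G/q$, we also have

$$m_{H\cup\{i\}}\le(4/q)\,m_H\qquad(H\in\mathcal H_{i-1},\ H\cup\{i\}\in\mathcal H).\tag{16}$$

It remains to bound $m=\sum_Hw_Hm_H=\operatorname{tr}G_{pK}$. We may assume $m\ge1$.

**(ii) An entropy potential.** By (15), each sum $\sum_{H\subset J}\Delta^i_H$ has norm at most one. Möbius inversion gives $\|\Delta_H^i\|\le2^{|H|}$. All eigenvalues of every $G_i$ therefore lie in $[0,L]$, where $L=4^{D^2}|\mathcal H|$.

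On this interval, $\varphi(s)=s\log(s/L)-s$ is convex, nonpositive and nonincreasing. Put $\Phi(G)=\operatorname{tr}\varphi(G)$. Since $\bar G$ is a principal submatrix of $G_i$, eigenvalue interlacing gives

$$\Phi(G_i)\le\Phi(\bar G).\tag{17}$$

For positive semidefinite $P,Q$ with $\ker Q\subset\ker P$, we use the standard inequality

$$
\mathcal D(P\|Q):=\operatorname{tr}(P\log P-P\log Q-P+Q)\ge\|P^{1/2}-Q^{1/2}\|^2.
$$

To verify it, take eigenpairs $(s_j,u_j)$ of $P$ and $(t_k,v_k)$ of $Q$. Sum the scalar inequality $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$ over all pairs $(s_j,t_k)$ with weights $\langle u_j,v_k\rangle^2$.

Averaging over $x_i$ and keeping only the outcome $x_i=1$, we get

$$
E_{x_i}\Phi(G_{i-1})-\Phi(\bar G)=E_{x_i}\mathcal D(G_{i-1}\|\bar G)\ge q\,\|(G^+)^{1/2}-\bar G^{1/2}\|^2.
$$

Together with (17), this yields

$$
q\sum_{H\in\mathcal H_{i-1}:\ H\cup\{i\}\in\mathcal H}w_H\,m_{H\cup\{i\}}\le E\Phi(G_{i-1})-E\Phi(G_i).
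$$

The right side telescopes, and $\Phi(G_0)\le0$. The final matrix has trace $m\ge1$ and order $r|\mathcal H|$, so Jensen's inequality gives

$$-\Phi(G_{pK})\le m\{1+\log(Lr|\mathcal H|/m)\}\le m\ell.$$

Writing $H^-$ for $H$ without its last cell, we conclude that

$$\sum_{\emptyset\ne H\in\mathcal H}w_{H^-}\,m_H\le m\ell/q.\tag{18}$$

**(iii) Summing the weights.** Call a nonempty $H$ *fresh* if $v(H)>v(H^-)$. For such a set $w_H\le\omega\,w_{H^-}$, so (18) gives

$$\sum_{H\text{ fresh}}w_Hm_H\le\omega m\ell/q.$$

Every nonempty $H$ has a longest fresh initial segment $H'$. The later cells introduce no new row or column, so $w_H=w_{H'}$. Because cells are numbered row by row, these later cells lie in the last row of $H'$ and in columns met by $H'$. Given $H'$, they have at most $2D$ possible positions. By (16), the sum of $m_H$ over all $H$ with this segment is at most $(1+4/q)^{2D}m_{H'}$. Since $m_\emptyset\le1$,

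$$
m\le1+(5/q)^{2D}\,\omega\,m\ell/q=1+m/5.
$$

Thus $m\le2$, which is (7). ∎

### A.8 Corollary 2

Choose $D$ and $\tau$ as in Section A.3, and let $S_0$ maximize $\Omega(\mathbf 1_S)$. The set

$$C=\{\Theta:\Omega(\Theta)\le\Omega(\mathbf 1_{S_0}),\ \|\Theta\|\le\sqrt{ab}\}$$

contains every $\mathbf 1_S$ and has size at most $3r$. Since $d^{-\xi D/4}\le r^{-5}$, Proposition 3 forces $w(C)>\tau ab/4$.

The set $(C-\mathbf 1_{S_0})/(2\sqrt{ab})$ lies in the unit ball and in the descent cone at $\mathbf 1_{S_0}$. By Jensen's inequality, the statistical dimension is at least $w(C)^2/(4ab)\ge\tau^2ab/64$, which has the claimed order. ∎
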